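\RequirePackage{amsmath}
\documentclass[runningheads,a4paper,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,stmaryrd,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\renewcommand{\paragraph}[1]{\smallskip\par\noindent\textbf{#1}. }
\renewcommand{\phi}{\varphi}
\newcommand{\G}{\mathcal{G}}
\newcommand{\All}{{[\forall]}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\ty}[1]{\lVert #1\rVert}
\newcommand{\KB}{\mathbf{KB}_{i,A}}

\begin{document}
\title{A Short Completeness Proof for Virtual Group Knowledge and Group Belief}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Completeness Proof for Virtual Group Knowledge}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Baltag, Gattinger and Gomes that their
logic of knowledge and belief, for finitely many individual agents and the
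group of all agents, is sound and complete for topological evidence models, and
is decidable. The proof uses one model construction and one truth lemma. In the
model, group members hold candidate descriptions of the world, and only
together can they tell which one counts. The argument also yields strong
completeness and finite topological models, and it applies to the logic of hard
and soft evidence for arbitrary groups.
\end{abstract}

\section{Introduction}

Topological evidence models explain knowledge and belief in terms of evidence.
Pieces of evidence are open sets. An agent believes a proposition when it is
supported by evidence that conflicts with none of her other evidence, and she
knows it when some such support is also true~\cite{BBOS}. There is more than
one way to extend this account to groups (see~\cite{BBF}). In the one studied
by Baltag, Gattinger and Gomes~\cite{BGG,Gomes}, a group is treated as a single
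agent who has all the evidence of its members. The resulting \emph{virtual
group knowledge} is not monotonic, because one member's evidence can defeat
another's justification.

The main theorem of~\cite{BGG} says that a system $\KB$, with modalities for
the individuals and for the full group, axiomatizes these notions completely,
and that the logic is decidable. Its proof passes through several kinds of
structures. A canonical pseudo-model for knowledge and belief is converted, by
a representation theorem, into a pseudo-model for evidence. This is unraveled
into an infinite tree, which is then read as a topological model. Decidability
is obtained separately, by a filtration for the logic of evidence.

In this paper we give a more direct proof. We define the evidence relations
straight on sets of formulas, and check one truth lemma for them. So we need no
relational semantics for knowledge and belief, and no translations between two
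kinds of pseudo-models. We then replace the tree by a \emph{decoy
construction}, whose verification consists of one inclusion and a distinction
between two cases. Both steps preserve finiteness. Hence the model that proves
completeness also proves decidability, and we obtain the \emph{finite model
property for the intended topological semantics}, where~\cite{BGG} obtains
finite pseudo-models. We assume only the elementary theory of maximal
consistent sets.

\paragraph{Related work}
The axioms are those of~\cite{BGG}. We also keep an idea from the
representation theorem of that paper: the group's evidence order is obtained by
intersecting the knowledge orders and cutting the result off at the maximal
points. Our relations on sets of formulas are of the kind familiar from
transitive filtrations~\cite{BdRV}.

Unraveling is the usual tool for logics of pooled
information~\cite{FHV,BS}. W\'ang and {\AA}gotnes~\cite{WA} streamline it by
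building the tree directly, but still reason about paths in an infinite model.
Our construction belongs rather to the tradition of \emph{copying}
worlds~\cite{GP}. Its closest relative that we know of is used by Balbiani, van
Ditmarsch and Lerouvillois~\cite[Sect.~4]{BDL} for equivalence relations. They
attach to a world a label for each group and member, and mask the group's
equivalence class by the sum of these labels, as in additive secret sharing. We
use the same indexing, and also a sum. But soft evidence is a preorder, which
such a masking need not respect. Our sum therefore encodes only \emph{which
member} holds the real world, and the worlds themselves are left unmasked.

Section~\ref{sec:models} recalls the semantics and states the Decoy Lemma.
Section~\ref{sec:logics} states the completeness theorems and outlines their
proofs. Section~\ref{sec:concl} ends with an observation on knowledge for
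arbitrary subgroups. All proofs are given in full in the Appendix.

\section{Topological Knowledge and Pooled Evidence}\label{sec:models}

\paragraph{Vocabulary}
We fix a non-empty, at most countable set of atoms, and a set
$A=\{1,\dots,n\}$ of agents, $n\geq 1$. A \emph{group} is a non-empty subset of
$A$. We let $\G_0$ consist of $A$ and the singletons, and use $\alpha,\beta$
for members of $\G_0$. Operators are indexed by groups, and the index $i$
stands for $\{i\}$. (So for $n=1$ the indices $1$ and $A$ are the same.)

\subsection{Evidence, Belief and Knowledge in Topo-E-Models}

\begin{definition}[Topo-E-Models~\cite{BGG}]\label{def:model}
A \emph{topo-e-frame} $(X,\Pi_i,\tau_i)_{i\in A}$ consists of a set $X$ and,
for each agent $i$, a partition $\Pi_i$ of $X$ and a topology $\tau_i$ on $X$
with $\Pi_i\subseteq\tau_i$. A \emph{topo-e-model} adds a set
$\sem{p}\subseteq X$ for each atom $p$.
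\end{definition}

\paragraph{Group operators}
The hard evidence of a group $I$ is the partition $\Pi_I$ with cells
$\Pi_I(x)=\bigcap_{i\in I}\Pi_i(x)$. Its soft evidence is the topology $\tau_I$
generated by $\bigcup_{i\in I}\tau_i$. As $I$ is finite,
$\Pi_I\subseteq\tau_I$. We write $\Box_I$ and $\Diamond_I$ for interior and
closure in $\tau_I$, and $\All_I P=\{x\mid\Pi_I(x)\subseteq P\}$.
\emph{Belief} and \emph{knowledge} are given by
\begin{equation}\label{eq:BK}
 B_IP=\All_I\Diamond_I\Box_IP,\qquad\qquad K_IP=\Box_IP\cap B_IP .
\end{equation}

\subsection{Prescribing the Evidence of a Group}

In a topo-e-model, the evidence of a group is determined by that of its
members. In a completeness proof, we would like to choose it ourselves.

\begin{definition}[Pseudo-Frames]
Let $\G$ be a non-empty family of groups. A \emph{pseudo-frame over $\G$} is a
structure $(W,\leq_I,\sim_I)_{I\in\G}$, where each $\leq_I$ is a preorder on
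$W$ contained in the equivalence relation $\sim_I$, and where $I\subseteq J$
implies ${\leq_J}\subseteq{\leq_I}$ and ${\sim_J}\subseteq{\sim_I}$.
\end{definition}

For a relation $R$ on $W$ and $P\subseteq W$, put $R(w)=\{v\mid wRv\}$,
$[R]P=\{w\mid R(w)\subseteq P\}$ and
$\langle R\rangle P=W\setminus[R](W\setminus P)$.

\begin{lemma}[Decoy Lemma]\label{lem:decoy}
For every pseudo-frame over $\G$ there are a topo-e-frame
$(X,\Pi_i,\tau_i)_{i\in A}$ and a surjection $f:X\to W$ such that, for all
$J\in\G$ and $P\subseteq W$,
\[
 \Box_Jf^{-1}(P)=f^{-1}([\leq_J]P),\qquad
 \All_Jf^{-1}(P)=f^{-1}([\sim_J]P).
\]
If $W$ is finite, then $|X|\leq(n|W|)^d$, where $d=\sum_{I\in\G}|I|$.
\end{lemma}

\begin{example}
Here is the idea, for two agents and one preorder $(W,\leq)$. Alice and Bob
each receive a bit, and a card showing an element of $W$. Alice's card counts
if the bits agree, and Bob's counts otherwise. The remaining card is a decoy.
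An agent holding the card $u$ has evidence for the value of her bit, and for
``my card is $\geq u$''. By herself, Alice can exclude no value of the card
that counts, since it may be Bob's. Together they can tell whose card counts.
If it shows $w$, their pooled evidence leaves open exactly the values $\geq w$.
\end{example}

\section{Logics and Axiomatizations}\label{sec:logics}

We now recall the static logics of~\cite{BGG}. Formulas are built from atoms by
$\neg$, $\wedge$ and modalities. The truth set $\sem{\phi}\subseteq X$ is
computed using complement, intersection and the operators of
Section~\ref{sec:models}. All proof systems contain classical propositional
logic. A system is \emph{strongly complete} if every consistent set of formulas
is true at some state of a topo-e-model.

\subsection{The Logic of Group Evidence}

Let $\G$ be either $\G_0$ or the family of all groups. The \emph{evidence
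system} over $\G$ has modalities $\Box_I$ and $\All_I$ for $I\in\G$. It
consists of $\mathsf{S4}$ for each $\Box_I$, $\mathsf{S5}$ for each $\All_I$,
the Inclusion axiom $\All_I\phi\to\Box_I\phi$, and the Monotonicity axioms
$\Box_J\phi\to\Box_I\phi$ and $\All_J\phi\to\All_I\phi$ for $J\subseteq I$.

\begin{theorem}\label{thm:ev}
For both choices of $\G$, the evidence system is sound and strongly complete
w.r.t.\ topo-e-models. A satisfiable formula with $m$ subformulas has a
topo-e-model with at most $(n2^m)^d$ states, where $d=\sum_{I\in\G}|I|$. Hence
both logics are decidable.
\end{theorem}

\subsection{The Logic of Group Knowledge and Group Belief}

The system $\KB$ has modalities $K_\alpha$ and $B_\alpha$ for $\alpha\in\G_0$,
and is given in Table~\ref{tab:kb}. The axioms from (T) to (FB) are due to
Stalnaker~\cite{Stal}.

\begin{table}[ht]
\centering
\begin{tabular}{l@{\qquad}l}
\toprule
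\multicolumn{2}{l}{Normal modal logic for each $K_\alpha$ and $B_\alpha$}\\
\midrule
(T)   & $K_\alpha\phi\to\phi$\\
(KK)  & $K_\alpha\phi\to K_\alpha K_\alpha\phi$\\
(CB)  & $B_\alpha\phi\to\neg B_\alpha\neg\phi$\\
(SPI) & $B_\alpha\phi\to K_\alpha B_\alpha\phi$\\
(SNI) & $\neg B_\alpha\phi\to K_\alpha\neg B_\alpha\phi$\\
(KB)  & $K_\alpha\phi\to B_\alpha\phi$\\
(FB)  & $B_\alpha\phi\to B_\alpha K_\alpha\phi$\\
\midrule
(SI)  & $B_i\phi\to K_AB_i\phi$\\
(WM)  & $(K_i\phi\wedge B_A\phi)\to K_A\phi$\\
(CBD) & $(\bigwedge_{i\in A}K_i\phi_i)\to
         \neg B_A\neg\bigwedge_{i\in A}\phi_i$\\
\bottomrule
\end{tabular}
\medskip
\caption{The system $\KB$ of~\cite{BGG}, with $i\in A$ and $\alpha\in\G_0$.}
\label{tab:kb}
\end{table}

The following is the main theorem of~\cite{BGG}, with strong completeness and a
bound on model size added.

\begin{theorem}\label{thm:kb}
The system $\KB$ is sound and strongly complete w.r.t.\ topo-e-models. A
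satisfiable formula of its language with $m$ subformulas has a topo-e-model
with at most $(n4^m)^{2n}$ states. Hence the logic is decidable.
\end{theorem}

\subsection{Plan of the Proofs}

We fix a set $\Sigma$ of relevant formulas, and let $W$ consist of the
restrictions to $\Sigma$ of maximal consistent sets. By the Decoy Lemma, it is
enough to make $W$ into a pseudo-frame in which membership obeys the semantic
clauses. Taking for $\Sigma$ the whole language then gives strong completeness,
and taking it finite gives a finite model.

For Theorem~\ref{thm:kb}, two points will be equivalent when they contain the
same beliefs, and going up in the order will preserve knowledge. Call a point
\emph{final} if everything believed there is known. The axioms provide three
kinds of witnesses: a final point above every point, a final counterexample to
whatever is not believed, and a counterexample higher up to whatever is
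believed but not known. Once final points are made maximal, these witnesses
give the two clauses in~\eqref{eq:BK}. This proof does not use
Theorem~\ref{thm:ev}.

\section{Conclusion}\label{sec:concl}

Completeness and decidability of $\KB$ follow from three applications of
Lindenbaum's Lemma and a construction that realizes any pseudo-frame by pooling
individual evidence. The evidence-sharing logics of~\cite{BGG} are treated
there by reduction to the static ones, and that step needs no change.

The Decoy Lemma holds for all groups, so one may ask why
Theorem~\ref{thm:kb} is confined to $\G_0$. The conclusion of~\cite{BGG}
considers the system with normality and Stalnaker's axioms for all groups $I$,
together with
\begin{gather*}
 B_H\phi\to K_IB_H\phi,\qquad
 (K_H\phi\wedge B_I\phi)\to K_I\phi\qquad(H\subseteq I),\\
 \textstyle(\bigwedge_{H\subseteq I}K_H\phi_H)\to
 \neg B_I\neg\bigwedge_{H\subseteq I}\phi_H ,
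\end{gather*}
and leaves its completeness undecided. In fact, further axioms are needed.

\begin{proposition}\label{prop:inc}
Let $n\geq3$ and $J=\{1,2\}$. The formula $B_J(B_AK_1p\to K_1p)$ is valid in
topo-e-models, but is not derivable in the system just described.
\end{proposition}

The problem posed in~\cite{BGG} is not solved here, and takes the following
form.

\paragraph{Open Question}
Which additional axioms make this system complete for $n\geq3$?

\appendix
\section{APPENDIX: Proofs}

The proof of Theorem~\ref{thm:kb} consists of Sections~\ref{app:decoy}
to~\ref{app:kb}. The last two sections prove the remaining statements.

\subsection{From Pseudo-Frames to Topologies (Lemma~\ref{lem:decoy})}
\label{app:decoy}

\paragraph{States}
Number the members of each $I\in\G$ by the residues modulo $|I|$. A \emph{deal}
$x$ assigns to each $I\in\G$ and $i\in I$ an \emph{$I$-card} $x_{I,i}\in W$ and
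an \emph{$I$-key} $c^x_{I,i}\in\mathbb{Z}/|I|\mathbb{Z}$. The \emph{speaker}
$s_I(x)$ of $I$ is the member numbered $\sum_{i\in I}c^x_{I,i}$. Note that any
member of $I$ can be made the speaker by changing only her own $I$-key.

Let $X$ be the set of deals $x$ in which the speakers' cards $x_{I,s_I(x)}$,
for $I\in\G$, are all equal, and let $f(x)$ be their common value. The map $f$
is onto, since all cards may show the same element. There are at most
$(n|W|)^d$ deals.

\paragraph{Relations}
Let $R$ stand for either $\leq$ or $\sim$. For $x,y\in X$ and $i\in A$, put
\[
 x\,R^X_i\,y\quad\text{iff}\quad
 c^x_{I,i}=c^y_{I,i}\ \text{ and }\ x_{I,i}\,R_I\,y_{I,i}\quad
 \text{for all $I\in\G$ with $i\in I$},
\]
and let $R^X_J=\bigcap_{i\in J}R^X_i$. We claim that
\begin{equation}\label{eq:pm}
 f\bigl(R^X_J(x)\bigr)=R_J\bigl(f(x)\bigr)\qquad
 \text{for all $x\in X$ and $J\in\G$.}
\end{equation}
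If $x\,R^X_J\,y$, then $x$ and $y$ have the same $J$-keys, so $J$ has the same
speaker $s$ in both. Hence $f(x)=x_{J,s}\;R_J\;y_{J,s}=f(y)$.

Conversely, let $f(x)\,R_J\,v$. Change $x$ as follows, for each $I\in\G$.
\begin{itemize}[$\bullet$]
\item If $I\subseteq J$, replace the speaker's $I$-card $f(x)$ by $v$. This is
an $R_I$-step, since $R_J\subseteq R_I$.
\item Otherwise, choose $j\in I\setminus J$. Replace her $I$-card by $v$, and
set her $I$-key so that she is the speaker of $I$.
\end{itemize}
In the resulting deal $y$ all speakers' cards show $v$, so $y\in X$ and
$f(y)=v$. The members of $J$ have kept their keys, and each of their $I$-cards
has stayed fixed or made an $R_I$-step. As $R_I$ is reflexive, $x\,R^X_J\,y$.
This proves~\eqref{eq:pm}.

\paragraph{Topologies}
Each $\leq^X_i$ is a preorder contained in the equivalence relation
$\sim^X_i$. Let $\tau_i$ consist of the sets that are upward closed under
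$\leq^X_i$, and $\Pi_i$ of the classes of $\sim^X_i$. Then
$\Pi_i\subseteq\tau_i$. The least $\tau_i$-neighbourhood of $x$ is
${\leq^X_i}(x)$, so its least $\tau_J$-neighbourhood is the finite intersection
${\leq^X_J}(x)$. Thus $\Box_J=[\leq^X_J]$, and by definition
$\All_J=[\sim^X_J]$. Finally, \eqref{eq:pm} gives
$[R^X_J]f^{-1}(P)=f^{-1}([R_J]P)$. \qed

\subsection{Maximal Consistent Sets and Types}\label{app:types}

Fix one of our proof systems. We use $\Gamma,\Delta$ for maximal consistent
sets. By Lindenbaum's Lemma, every consistent set extends to one
\cite[Sect.~4.2]{BdRV}. For a modality $O$, put
$\Gamma^O=\{\psi\mid O\psi\in\Gamma\}$. By normality, $\Gamma^O$ contains the
theorems and is closed under conjunction and provable implication. Hence:
\begin{equation}\label{eq:ex}
 \text{if $O\phi\notin\Gamma$, then $\phi\notin\Delta$ for some
 $\Delta\supseteq\Gamma^O$.}
\end{equation}

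Given a set $\Sigma$ closed under subformulas, the \emph{type} of $\Gamma$ is
$\Gamma\cap\Sigma$. Let $W$ be the set of types, and put
$\ty{\phi}=\{w\in W\mid\phi\in w\}$. For formulas in $\Sigma$ we have
$\ty{\neg\phi}=W\setminus\ty{\phi}$ and
$\ty{\phi\wedge\psi}=\ty{\phi}\cap\ty{\psi}$.

\subsection{Completeness and Decidability for Group Knowledge and Belief
(Theorem~\ref{thm:kb})}\label{app:kb}

\paragraph{Soundness}
The set $B_IP$ is the union of the $\Pi_I$-cells in which $\Box_IP$ is dense.
Cells are open, and the intersection of two dense open sets is dense. So $B_I$,
and with it $K_I$, preserves binary intersections. A union $U$ of
$\Pi_I$-cells is clopen, so $K_IU=B_IU=U$. With $U=X$ and $U=\emptyset$, we get
normality and (CB). With $U=B_JP$ or its complement, for $J\subseteq I$, we get
(SPI), (SNI) and (SI). Axioms (T) and (KB) are immediate from~\eqref{eq:BK}.
Next, $B_IK_IP=B_I\Box_IP\cap B_IB_IP=B_IP$. This gives (FB), and also (KK)
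because $K_IP$ is open. Finally, $K_iP\subseteq\Box_AP$. This gives (WM), and
also (CBD), because $\Box_AQ$ is disjoint from
$\Diamond_A(X\setminus Q)\supseteq B_A(X\setminus Q)$ for every $Q$.

\paragraph{Witnesses}
Let $\Sigma$ be closed under subformulas, and such that $K_\alpha\psi\in\Sigma$
iff $B_\alpha\psi\in\Sigma$. For types $w,v$ and $\alpha\in\G_0$, define:
\begin{itemize}[$\bullet$]
\item $w\sim_\alpha v$ iff $w$ and $v$ contain the same formulas $B_\beta\psi$
with $\beta\subseteq\alpha$;
\item $w\preceq_\alpha v$ iff $w\sim_\alpha v$, and $v$ contains every
$K_\beta\psi\in w$ with $\beta\subseteq\alpha$;
\item $w$ is \emph{$\alpha$-final} iff $K_\alpha\psi\in w$ whenever
$B_\alpha\psi\in w$.
\end{itemize}

\begin{lemma}[Witness Lemma]\label{lem:wit}
Let $w\in W$ and $\alpha\in\G_0$.
\begin{enumerate}[(a)]
\item There is an $\alpha$-final $v$ with $w\preceq_\alpha v$.
\item If $B_\alpha\phi\in\Sigma\setminus w$, there is an $\alpha$-final $v$
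with $w\sim_\alpha v$ and $\phi\notin v$.
\item If $B_\alpha\phi\in w$ and $K_\alpha\phi\notin w$, there is a $v$ with
$w\preceq_\alpha v$ and $\phi\notin v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ be the type of $\Gamma$. We first make three observations about the
type $v$ of an arbitrary $\Delta$.

\smallskip\noindent
(i) \emph{If $\Gamma^{K_\alpha}\subseteq\Delta$, then $w\sim_\alpha v$.}
Let $\beta\subseteq\alpha$. By (SPI) or (SI), every formula $B_\beta\psi$ in
$\Gamma$ is in $\Delta$. If $B_\beta\psi\notin\Gamma$, then
$B_\beta\neg B_\beta\psi$ is in $\Gamma$ by (SNI) and (KB), and therefore in
$\Delta$. So $B_\beta B_\beta\psi\notin\Delta$ by (CB), and
$B_\beta\psi\notin\Delta$ by (SPI) and (KB).

\smallskip\noindent
(ii) \emph{If $\Gamma^{K_\beta}\subseteq\Delta$ for all
$\beta\subseteq\alpha$, then $w\preceq_\alpha v$.} Use (i) and (KK).

\smallskip\noindent
(iii) \emph{If $\Gamma^{B_\alpha}\subseteq\Delta$, then
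$\Gamma^{K_\alpha}\subseteq\Delta$ and $v$ is $\alpha$-final.}
The inclusion holds by (KB). If $B_\alpha\psi\in v$, then $B_\alpha\psi\in w$
by (i), so $B_\alpha K_\alpha\psi\in\Gamma$ by (FB), and so
$K_\alpha\psi\in v$.

\smallskip
For (a), by (ii) and (iii) it suffices to show that
$\Gamma^{B_\alpha}\cup\bigcup_{i\in\alpha}\Gamma^{K_i}$ is consistent. For a
singleton $\alpha$, this set equals $\Gamma^{B_\alpha}$ by (KB), and is
consistent by (CB). For $\alpha=A$, an inconsistency would give formulas
$\psi_i\in\Gamma^{K_i}$ with $\neg\bigwedge_{i\in A}\psi_i\in\Gamma^{B_A}$,
contrary to (CBD).

For (b), apply~\eqref{eq:ex} to $B_\alpha\phi$, and use (iii) and (i).

For (c), \eqref{eq:ex} gives $\Delta\supseteq\Gamma^{K_\alpha}$ with
$\phi\notin\Delta$. By (ii), it remains to show
$\Gamma^{K_i}\subseteq\Delta$ when $\alpha=A$ and $i\in A$. Let
$K_i\psi\in\Gamma$. Then $\Gamma$ contains $K_i(\psi\vee\phi)$ and
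$B_A(\psi\vee\phi)$, and hence $K_A(\psi\vee\phi)$ by (WM). So
$\psi\vee\phi\in\Delta$, and thus $\psi\in\Delta$. \qed
\end{proof}

\paragraph{The pseudo-frame}
For $\alpha\neq A$, let $\leq_\alpha$ be $\preceq_\alpha$. For the full group,
cut the order off at the final types:
\[
 w\leq_Av\quad\text{iff}\quad
 w=v,\ \text{ or }\ w\preceq_Av\text{ and $w$ is not $A$-final.}
\]
This is a preorder contained in $\preceq_A$. Since
${\preceq_\alpha}\subseteq{\sim_\alpha}$, ${\preceq_A}\subseteq{\preceq_i}$ and
${\sim_A}\subseteq{\sim_i}$, the structure
$(W,\leq_\alpha,\sim_\alpha)_{\alpha\in\G_0}$ is a pseudo-frame.

\begin{lemma}[Truth Lemma]\label{lem:truth}
If $B_\alpha\phi\in\Sigma$, then
\[
 \ty{B_\alpha\phi}=[\sim_\alpha]\langle\leq_\alpha\rangle[\leq_\alpha]\ty{\phi},
 \qquad
 \ty{K_\alpha\phi}=[\leq_\alpha]\ty{\phi}\,\cap\,\ty{B_\alpha\phi}.
\]
\end{lemma}

\begin{proof}
We begin with knowledge. The inclusion from left to right follows from
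${\leq_\alpha}\subseteq{\preceq_\alpha}$, (T) and (KB). For the converse,
suppose $B_\alpha\phi\in w$ and $K_\alpha\phi\notin w$. Then $w$ is not
$\alpha$-final, so the type $v$ from Lemma~\ref{lem:wit}(c) satisfies
$w\leq_\alpha v$. Hence $w\notin[\leq_\alpha]\ty{\phi}$.

For belief, suppose $B_\alpha\phi\in w$ and $w\sim_\alpha v$. There is an
$\alpha$-final $u$ with $v\leq_\alpha u$: take $v$ itself if it is
$\alpha$-final, and use Lemma~\ref{lem:wit}(a) otherwise. As $w\sim_\alpha u$,
we have $B_\alpha\phi\in u$, and so $K_\alpha\phi\in u$. By the first part,
$u\in[\leq_\alpha]\ty{\phi}$, as required.

Now suppose $B_\alpha\phi\notin w$. By Lemma~\ref{lem:wit}(b), there is an
$\alpha$-final $v\sim_\alpha w$ with $\phi\notin v$. To see that
$v\notin\langle\leq_\alpha\rangle[\leq_\alpha]\ty{\phi}$, it suffices to show
that $v\leq_\alpha u$ implies $u\leq_\alpha v$. If $\alpha=A$, then $u=v$.
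Otherwise $\alpha=\{i\}$ and $u\sim_iv$, and
\[
 K_i\psi\in u\ \Rightarrow\ B_i\psi\in u\ \Rightarrow\
 B_i\psi\in v\ \Rightarrow\ K_i\psi\in v,
\]
by (KB), $u\sim_iv$ and finality, respectively. So $u\leq_iv$. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:kb}}
Apply the Decoy Lemma to this pseudo-frame, and put
$\sem{p}=f^{-1}(\ty{p})$. The map $f^{-1}$ commutes with the Boolean
operations, and turns $[\leq_\alpha]$ and $[\sim_\alpha]$ into $\Box_\alpha$
and $\All_\alpha$. Comparing Lemma~\ref{lem:truth} with~\eqref{eq:BK}, we get
by induction on $\phi$ that
\begin{equation}\label{eq:truth}
 \sem{\phi}=f^{-1}(\ty{\phi})\qquad\text{for all }\phi\in\Sigma .
\end{equation}
Every consistent subset of $\Sigma$ is contained in a type. Since $f$ is onto,
it is true at some state. Taking for $\Sigma$ the whole language, we obtain
strong completeness.

A satisfiable formula $\phi$ is consistent, by soundness. If it has $m$
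subformulas, let $\Sigma$ consist of these, together with $K_\alpha\psi$ for
each subformula $B_\alpha\psi$ and vice versa. Then $|\Sigma|\leq2m$,
$|W|\leq4^m$ and $d\leq2n$, so $|X|\leq(n4^m)^{2n}$. We can therefore decide
satisfiability by inspecting the finitely many topo-e-models up to this size
over the atoms of $\phi$. \qed

\subsection{Completeness and Decidability for Group Evidence
(Theorem~\ref{thm:ev})}

Interior operators satisfy $\mathsf{S4}$, and partitions give $\mathsf{S5}$.
Inclusion is sound because $\Pi_I\subseteq\tau_I$. Monotonicity is sound
because $\tau_J\subseteq\tau_I$ and $\Pi_I(x)\subseteq\Pi_J(x)$ for
$J\subseteq I$.

Let $\Sigma$ be closed under subformulas. The types form a pseudo-frame over
$\G$ under the following relations:
\begin{itemize}[$\bullet$]
\item $w\sim_Iv$ iff $w$ and $v$ contain the same formulas $\All_J\psi$ with
$J\subseteq I$;
\item $w\leq_Iv$ iff $w\sim_Iv$, and $v$ contains every $\Box_J\psi\in w$ with
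$J\subseteq I$.
\end{itemize}
Let $w,v$ be the types of $\Gamma,\Delta$. If
$\Gamma^{\All_I}\subseteq\Delta$, then $w\sim_Iv$, by the $\mathsf{S5}$
introspection laws for $\All_J$ and Monotonicity. If
$\Gamma^{\Box_I}\subseteq\Delta$, then $\Gamma^{\All_I}\subseteq\Delta$ by
Inclusion, and so $w\leq_Iv$, by axiom~4 for $\Box_J$ and Monotonicity. For
modal formulas in $\Sigma$, it follows that
\[
 \ty{\All_I\phi}=[\sim_I]\ty{\phi},\qquad\ty{\Box_I\phi}=[\leq_I]\ty{\phi},
\]
using the T axioms from left to right and~\eqref{eq:ex} from right to left. The
Decoy Lemma now gives~\eqref{eq:truth}. We finish as in the proof of
Theorem~\ref{thm:kb}, with $|W|\leq2^m$ in the finite case. \qed

\subsection{Incompleteness for Arbitrary Subgroups
(Proposition~\ref{prop:inc})}

In a topo-e-model, $U=\sem{K_1p}$ belongs to
$\tau_1\subseteq\tau_J\subseteq\tau_A$. We have
$B_AU\subseteq\Diamond_AU\subseteq\Diamond_JU$. So $B_AK_1p\to K_1p$ holds
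throughout $U\cup(X\setminus\Diamond_JU)$, which is open and dense in $\tau_J$.
This proves validity.

Now take the Kripke model on $\{0,1\}$ in which $p$ holds only at $1$.
Interpret $K_J$ and $B_J$ by the universal relation. For every other group $I$,
interpret $K_I$ by the usual order $\leq$, and $B_I$ by $\{(0,1),(1,1)\}$.
Stalnaker's axioms hold for both kinds of groups. Of the three further schemes,
the first holds because belief formulas have the same value at both points. The
second holds for $I=J$ because $B_J$ and $K_J$ coincide, and for $I\neq J$
because every knowledge relation contains $\leq$. The third holds because $1$
is a successor of both points under all the relations. So every derivable
formula is true at both points. But at $0$ the formula $B_AK_1p$ is true and
$K_1p$ is false, so $B_J(B_AK_1p\to K_1p)$ fails. \qed

\end{document}
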